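# Tight Regret Bounds for Graph-Triggered Bandits: Rising and Rotting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Graph-Triggered Bandits (GTBs), pulling an arm advances the expected rewards of its neighbors in a graph. For $k$ arms with rising concave rewards, the best known regret bound on a general graph is of order $k(\sigma T)^{2/3}+kT^{2q/(1+q)}\Upsilon^{1/(1+q)}$, where $\Upsilon$ is the total increment with exponent $q\in[0,1]$. Up to logarithms, we improve it to
$$\rho^{1-q}T^q\Upsilon+\kappa^{1/3}(\sigma T)^{2/3}+\sigma\sqrt{kT}+k .$$
Here $\rho\le k$ is the fractional domination number of the graph, and $\kappa<k$ is a second, efficiently computable graph parameter. On every non-complete graph, each term is necessary for policies that avoid linear regret when growth ends early. If the graph is unknown, the same growth term is attainable with noise term $k(\sigma T)^{2/3}$, and this increase is unavoidable. For rotting rewards, we determine the minimax regret of every block-diagonal graph up to logarithms.

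## 1. Introduction

In a Multi-Armed Bandit (MAB; Lattimore and Szepesvári, 2020), a learner repeatedly chooses one of $k$ arms and sees only the reward of that arm. Expected rewards change with the pulls of an arm in *rested* bandits, and with time in *restless* bandits. Genalti et al. (2024, 2026) connected the two models through GTBs, where a graph specifies which arms evolve after each pull.

Their main guarantee for rising rewards states that, on any graph and for every $q\in[0,1]$, the algorithm R-$\square$-UCB has regret
$$\widetilde{\mathcal O}\Big(k(\sigma T)^{\frac23}+\bar k_1T^q\,\Upsilon\big(\lceil T/\bar k_1\rceil,q\big)+T^{\frac{2q}{1+q}}\sum_{C}|C|\,\Upsilon\big(\lceil T/|C|\rceil,q\big)^{\frac1{1+q}}\Big).\tag{1}$$
Here $\bar k_1$ counts the isolated arms and $C$ ranges over the other connected components. The factor $k$ in the first term is displayed in their proof. This bound is the same for all connected graphs, and graph-dependent lower bounds were left open for both rising and rotting rewards.

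**Contributions.** After recalling the model in Section 2, we prove the following results.

- In Section 3.1, we give an anytime, polynomial-time algorithm with the bound in the abstract (Theorem 2). It needs neither $q$ nor $\Upsilon$. Even when run without the graph, it improves both the growth and the noise terms of (1).
- In Section 3.2, we obtain the dependence on $\rho$ without knowing the graph (Theorem 3).
- In Section 3.3, we prove matching lower bounds for every known non-complete graph (Theorem 4) and for unknown graphs (Theorem 5).
- In Section 4, we give matching upper and lower bounds for rotting GTBs with block-diagonal matrices (Theorems 6 and 7). They confirm two conjectures of Genalti et al. (2026).

Appendix A reviews earlier work. Appendices B and C contain the proofs.

## 2. Graph-Triggered Bandits

### 2.1 Setting

There are $k\ge2$ arms, a horizon $T\ge2$, and a symmetric *connectivity matrix* $\mathbf G\in\{0,1\}^{k\times k}$ with unit diagonal. Arms $i$ and $j$ are *neighbors* if $G_{ij}=1$, so every arm is its own neighbor.

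At round $t$ the learner pulls an arm $I_t$. Let $N_{i,t}$ be the number of pulls of arm $i$ up to round $t$, and let $\widetilde N_{i,t}=\sum_{\tau\le t}G_{I_\tau,i}$ be its number of *triggers*. The learner observes $y_t+\eta_t$, where
$$y_t=\mu_{I_t}(\widetilde N_{I_t,t}).$$
The functions $\mu_i:[T]\to[0,1]$ are unknown. Given the past and $I_t$, the noise $\eta_t$ is centered and $\sigma^2$-subgaussian, with $\sigma\ge0$ known.

The identity matrix gives rested bandits and the all-ones matrix gives restless bandits. We call $\mathbf G$ *block-diagonal* if its graph is a disjoint union of cliques.

### 2.2 Learning Problem

Let $J^*$ be the maximum of $\sum_{t\le T}y_t$ over all sequences of arms. The *policy regret* of a possibly randomized policy is
$$R_T=J^*-\mathbb E\sum_{t\le T}y_t .$$
The symbols $\mathcal O$ and $\Omega$ hide only universal constants, and $\widetilde{\mathcal O}$ also hides powers of $\log(kT)$.

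All lower bounds use Gaussian noise of variance $\sigma^2$. On *stationary* instances, where every $\mu_i$ is constant, the classical minimax lower bound is
$$\Omega\big(\min\{T,\;k+\sigma\sqrt{kT}\}\big).\tag{2}$$
See Lattimore and Szepesvári (2020, Chapter 15). The term $k$ comes from hiding one arm of mean $1$ among arms of mean $0$.

## 3. Rising Graph-Triggered Bandits

**Assumption 1 (Non-decreasing and Concave Payoffs).** The increments $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$ are non-negative and non-increasing in $n$.

We set $\mu_i(n)=\mu_i(T)$ for $n>T$, which preserves the assumption.

**Instance Characterization.** The *total increment* is $\Upsilon(M,q)=\sum_{n=1}^{M-1}\max_i\gamma_i(n)^q$. We work with a finer quantity, the *warm-up cost*
$$\Phi(\lambda)=\min_{n\in\{0,1,\dots\}}\{\lambda n+T\,r(n)\},\qquad r(n)=\max_i\big(\mu_i(T)-\mu_i(n+1)\big).$$
It balances the price of triggering all arms $n$ times, at $\lambda$ rounds per trigger, against the growth that is then forgone. It is non-decreasing in $\lambda$ and at most $T$.

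**Lemma 1 (Warm-up Cost and Total Increment).** *For $\lambda\ge1$ and $q\in[0,1]$:*

*(a) $\Phi(\lambda)\le\lambda^{1-q}T^q\,\Upsilon(T,q)$;*

*(b) $\Phi(\lambda)\le3\lambda T^q\,\Upsilon(\lceil T/\lambda\rceil,q)$ if $\lambda<T$.*

**Graph Characterization.** Let $\mathcal P$ be the set of probability vectors on $[k]$. Pulling arms in proportions $x\in\mathcal P$ triggers arm $i$ at rate $(\mathbf Gx)_i$. Let $S_a=\{i:G_{ai}=0\}$ be the set of non-neighbors of $a$, and define
$$\frac1\rho=\max_{x\in\mathcal P}\min_i(\mathbf Gx)_i,\qquad w_a=\min_{x\in\mathcal P}\sum_{i\in S_a}(\mathbf Gx)_i^{-2},\qquad\kappa=\frac{\max_aw_a}{\rho^2}.$$
Let $x^0$ solve the first problem and $x^a$ the second.

The number $\rho\in[1,k]$ is the fractional domination number. The number $\kappa$ measures the cost of checking for growth among the arms that the currently played arm does not trigger. Substituting $x^0$ shows that $\kappa\le\max_a|S_a|\le k-1$.

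| Graph ($k\ge3$) | $\rho$ | $\kappa$ |
|---|---|---|
| Self-loops only | $k$ | $(k-1)^3/k^2$ |
| Star | $1$ | $k-2$ |
| Complete minus one edge | $1$ | $1$ |
| Complete | $1$ | $0$ |

### 3.1 Rising GTBs with Known Matrices

Both of our algorithms run in epochs of length $H=1,2,4,\dots$. Within an epoch, put
$$\ell=\log(2kH^3),\qquad c(h)=\sigma\sqrt{2\ell/h}.$$
An epoch begins with a *warm-up*. The remaining rounds go to a fresh copy of UCB. It pulls each arm once and then maximizes the empirical mean plus $c(h)$, where $h$ is its own number of pulls of that arm. Any procedure still running when the epoch ends is abandoned.

The first algorithm triggers the arms that have fallen behind until their growth no longer pays for the rounds it costs.

> **Algorithm 1: warm-up of Dom-UCB.** Input: $\mathbf G$, $\sigma$.
>
> 1. Let $\mathcal L$ be the set of arms triggered fewer than $(H-1)/2$ times in the $H-1$ previous rounds. If $\mathcal L=\emptyset$, stop.
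> 2. Set $x=\frac12x^0+\frac1{2(H-1)}\sum_{t<H}x^{I_t}$, $\;p=\mathbf Gx$, and $B=B_0:=\max\{k,(256\kappa\sigma^2\ell H^2)^{1/3}\}$.
> 3. For $i\in\mathcal L$, set $\delta_i=\rho p_iB/H$ and $h_i=\max\{1,\lceil8\sigma^2\ell/\delta_i^2\rceil\}$.
> 4. Do the following twice: pull every arm $j$ exactly $\lceil Bx_j\rceil$ times, then take a batch of $h_i$ pulls of each $i\in\mathcal L$. Let $Y_i,Y_i'$ be the two batch averages.
> 5. If $Y_i'-Y_i\le2\delta_i$ for all $i\in\mathcal L$, stop. Otherwise double $B$ and go to step 3.

**Theorem 2 (Dom-UCB Regret in Rising GTBs with General Matrices).** *On every rising instance, Dom-UCB satisfies*
$$R_T\le\mathcal O\Big((\Phi(\rho)+k)\log T+\big(\kappa\sigma^2T^2\log(kT)\big)^{1/3}+\sigma\sqrt{kT\log(kT)}\Big).$$
*In particular,*
$$R_T\le\widetilde{\mathcal O}\Big(\underbrace{\min_{q\in[0,1]}\rho^{1-q}T^q\,\Upsilon(T,q)}_{\text{(A) Growth}}+\underbrace{\kappa^{1/3}(\sigma T)^{2/3}}_{\text{(B) Noise}}+\underbrace{\sigma\sqrt{kT}+k}_{\text{(C) Stationary}}\Big).$$
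*The bounds remain valid if the true graph has more edges than the input graph, with $\rho$, $\kappa$ and $\mathcal L$ computed from the input.*

**Comparison with Known Results.** The identity matrix is always a valid input. Moreover, $\sigma\sqrt{kT}\le k^{1/3}(\sigma T)^{2/3}$ unless the latter exceeds $T$. So, with no knowledge of the graph and $k<T$, Lemma 1(b) gives
$$R_T\le\widetilde{\mathcal O}\big(ku+k^{1/3}(\sigma T)^{2/3}+k\big),\qquad u=T^q\,\Upsilon(\lceil T/k\rceil,q).$$
In (1), each isolated arm contributes at least $u$. Each other arm contributes at least $T(u/T)^{1/(1+q)}$, which is at least $u$ whenever the bound is non-trivial. For increments of order $n^{-\beta}$ with $\beta>1$, the exponent of $T$ in the growth term falls from $2/(\beta+1)$ to $1/\beta$. At $\beta=3/2$, the regret bound falls from $T^{4/5}$ to $T^{2/3}$.

**Dependence on Graph Topology.** Knowing the graph replaces $k$ by $\rho$ in the growth term. On a star, (1) is linear in $k$, while (A) has no factor $k$ at all.

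**Remark 1 (Computational Complexity).** Dom-UCB solves one linear program and $k$ convex programs in advance, and constant-factor solutions suffice. Theorem 2 includes $\sigma=0$. In that case, the general-graph algorithm of Genalti et al. (2026) uses a minimum clique partition, which is NP-hard to find. Every clique partition has at least $\rho$ parts.

### 3.2 Rising GTBs with Unknown Matrices

We now learn enough of the graph to retain the dependence on $\rho$. The warm-up goes through *levels* $s=1/2,1/4,\dots,1/H$. The purpose of level $s$ is to bring every arm's current increment below $s$. It uses two subroutines.

**Probe$(j,S,m,u)$**, for an arm $j$, a set $S$ of at most $m$ arms, and $u\in[s/16,s]$. Put
$$h=\max\big\{1,\big\lceil(\sigma^2\ell/(sm)^2)^{1/3}\big\rceil\big\},\qquad n=256mh.$$
Do the following twice: take a batch of $h$ pulls of each $i\in S$, then pull $j$ exactly $n$ times. Return the arms $i\in S$ whose batch averages satisfy $Y_i'-Y_i\ge3un/4$.

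**Clean$(A)$.** For each $i\in A$, run Probe$(i,\{i\},1,s)$, and delete $i$ from $A$ if it is not returned.

> **Algorithm 2: warm-up of Probe-UCB.** Input: $\sigma$. For each level $s$:
>
> 1. Set $U=[k]$ and $D=W=\emptyset$.
> 2. For $\tau=2^{\lfloor\log_2k\rfloor},\dots,2,1$, make the following *pass*.
>    - (a) Run Clean$(U)$ and put $U_0=U$. If $U_0=\emptyset$, go to step 3. If $|U_0|>2\tau Hs$, end the whole warm-up.
>    - (b) Put $m=\lceil12\ell|U_0|/\tau\rceil$ and $\theta=m\tau/|U_0|$.
>    - (c) For each $j\in[k]$, draw $m$ arms independently and uniformly from $U_0$. Let $S$ be the set of drawn arms still in $U$, and run Probe$(j,S,m,s/4)$. If at least $\theta/2$ draws, counted with multiplicity, are returned, *accept* $j$: add it to $D$, run Probe$(j,U,|U|,s/16)$, and move the returned arms from $U$ to $W$.
> 3. For $b=1,2,4,\dots$, while $W\ne\emptyset$: pull each arm of $D$ exactly $2b$ times, then run Clean$(W)$.

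Step 2 builds a small set $D$ that triggers all fast-growing arms, and step 3 uses it. An edge can be detected only while the measured arm is still growing, and the probes themselves use up that growth. The analysis therefore counts both outcomes as progress: an arm is covered, or it slows down.

**Theorem 3 (Probe-UCB Regret in Rising GTBs with Unknown Matrices).** *On every rising instance, with $\rho$ the fractional domination number of the true graph, Probe-UCB satisfies*
$$R_T\le\widetilde{\mathcal O}\big(\Phi(\rho)+k(\sigma T)^{2/3}+k\rho\big).$$

### 3.3 Regret Lower Bounds

A policy that ignores growth, such as plain UCB, does not pay (B) on stationary instances. Lower bounds of this type must therefore assume that the policy exploits growth in easy cases.

**Definition 1 (Consistency).** For fixed $T$ and $\sigma$, a policy is *$\varepsilon$-consistent on $\mathbf G$* if $R_T<T/8$ on every rising instance with $\Phi(\rho)\le\varepsilon T$.

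Both of our algorithms are $\varepsilon$-consistent with $1/\varepsilon$ polylogarithmic in $kT$, provided the terms of their bounds that do not involve $\Phi$ sum to at most $T/16$.

**Theorem 4 (Regret Lower Bounds for Rising GTBs with Known Matrices).** *Let $\mathbf G$ be any connectivity matrix other than the all-ones matrix. Policies may know $\mathbf G$ and $T$.*

*(i) If $4\rho\le\phi\le T/8$, every policy has $R_T\ge\phi/128$ on some instance with $\Phi(\rho)\le\phi$.*

*Now let $4\rho/T\le\varepsilon\le1/8$, and let the policy be $\varepsilon$-consistent on $\mathbf G$.*

*(ii) For every $q\in(0,1]$ and $\overline\Upsilon\ge(2\rho/(\varepsilon T))^q$, some instance with $\Upsilon(T,q)\le\overline\Upsilon$ has*
$$R_T\ge\tfrac1{128}\min\{\varepsilon T,\;\rho^{1-q}(\varepsilon T)^q\,\overline\Upsilon\}.$$

*(iii) Some stationary instance has $R_T\ge\frac1{64}\min\{T,\kappa^{1/3}(\sigma\varepsilon T)^{2/3}\}$.*

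The class in (ii) contains all stationary instances. Thus, for polylogarithmic $1/\varepsilon$, the bounds (ii), (iii) and (2) match (A), (B) and (C) on that class, up to logarithms.

**Theorem 5 (Regret Lower Bound for Rising GTBs with Unknown Matrices).** *Let $k\ge3$ and $4/T\le\varepsilon\le1/8$. Suppose a policy is not given the graph and is $\varepsilon$-consistent on each of the $k$ stars on $[k]$. Then, on some stationary instance,*
$$R_T\ge\tfrac1{64}\min\{T,\;(k-1)(\sigma\varepsilon T)^{2/3}\}.$$

Adapting to an unknown graph therefore raises the worst-case coefficient of $(\sigma T)^{2/3}$ from $k^{1/3}$ to $k$, which is what Theorem 3 pays.

## 4. Rotting Graph-Triggered Bandits

**Assumption 2 (Non-increasing Payoffs).** Every $\mu_i$ is non-increasing.

Genalti et al. (2026) show that the minimax regret is linear unless $\mathbf G$ is block-diagonal, so we consider only that case.

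**Instance Characterization.** The *total decrement* is $V=\sum_{n<T}\max_i|\mu_i(n+1)-\mu_i(n)|$. We also use
$$v=\max_i(\mu_i(1)-\mu_i(T))\le\min\{1,V\},\qquad\omega=\max_i\mu_i(1)-\min_i\mu_i(T)\le1,$$
and the number $k'=k-\bar k_1$ of non-isolated arms.

RAW-UCB (Seznec et al., 2020) pulls each arm once. At each later round $t$, it pulls an arm maximizing
$$\min_{h\le N_{i,t-1}}\Big\{\widehat\mu_i^h(t)+\sigma\sqrt{2\log(2t^\alpha)/h}\Big\},$$
where $\widehat\mu_i^h(t)$ averages the last $h$ rewards of arm $i$.

**Theorem 6 (RAW-UCB Regret with Block-Diagonal Matrices).** *For $\alpha\ge5$ and $\ell=\log(2T^\alpha)$,*
$$R_T\le\mathcal O\big(k\omega+\sigma\sqrt{kT\ell}+(\sigma^2k'vT^2\ell)^{1/3}\big).$$

**Theorem 7 (Regret Lower Bound with Block-Diagonal Matrices).** *For every block-diagonal $\mathbf G$, every $\overline V\in(0,1]$ and every policy, some rotting instance with $V\le\overline V$ has*
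$$R_T\ge\Omega\Big(\min\Big\{T,\;k+\sigma\sqrt{kT}+\big(\sigma^2k'\,\overline VT^2/\log k\big)^{1/3}\Big\}\Big).$$

**Dependence on Graph Topology.** Up to logarithms, the graph affects the minimax regret only through $k'$. The sizes of the cliques play no further role.

**Comparison with Known Results.** The bound printed by Genalti et al. (2026) has no factor $k$ in its leading term on the complete graph, which Theorem 7 rules out. We therefore compare with the inequality their proof gives before its last step. For the worst allocation of pulls, it reads
$$\widetilde{\mathcal O}\Big(k(\sigma+V)+L\sum_C|C|^2+\sigma\sqrt{kT}+(\sigma^2kVT^2)^{1/3}\Big).$$
Here $C$ ranges over the cliques, and $L$ bounds the one-step decrements and the initial gaps, so $\omega\le L+V$. They conjectured that RAW-UCB is nearly optimal and that the quadratic term can be removed. Theorems 6 and 7 prove both statements.

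## 5. Discussion and Conclusions

For rising rewards, the graph enters the regret through the cost $\rho$ of producing growth and the cost $\kappa$ of detecting it. When the graph is hidden, the first cost can be preserved but the second increases. For rotting rewards on block-diagonal graphs, only the number of non-isolated arms matters.

**Future Work.** We have not optimized the logarithms or the additive term $k\rho$ in Theorem 3. Theorem 4 excludes the complete graph, where specialized restless algorithms have better worst-case guarantees than ours. The trade-off between the two graph-free guarantees, Theorem 2 with identity input and Theorem 3, also remains open.

## Appendix A. Related Works

**Rising Bandits.** Heidari et al. (2016) studied the deterministic rested problem. Metelli et al. (2022) introduced $\Upsilon$ and the algorithm behind (1). Bounding future growth by an observed slope comes from these works.

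Fiandri et al. (2024) proved two-armed rested lower bounds of orders $T$, $T^{2/3}$ and $T^q\Upsilon$. Our lower bounds build on their comparison between a ramp that stops and one that continues. The dependence on the graph, and on whether it is known, is new. For the restless case, Migali et al. (2025) proved bounds $\Omega(T^{3/5})$ and $\widetilde{\mathcal O}(T^{7/11})$ for fixed $k$. By Theorem 4(i), no other graph admits a sublinear worst-case bound.

**Rotting Bandits.** The index inequality (5) below is due to Seznec et al. (2020) and was extended to GTBs by Genalti et al. (2026). Both papers also compare rewards with the best mean left at the horizon. Theorem 7 adapts the block constructions of Besbes et al. (2014) and Seznec et al. (2020) to several cliques, whose clocks the learner controls.

**Graphs and Covering.** Fractional domination appears in bandits with graph feedback (Chen et al., 2021), where edges reveal rewards instead of changing them. Step 2 of Algorithm 2 adapts threshold greedy set cover (Cormode et al., 2010) and element sampling (Demaine et al., 2014).

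## Appendix B. Proofs on Rising Bandits

### B.1 Preliminary Lemmas

**Proof of Lemma 1.** Let $g(l)=\max_i\gamma_i(l)$. This is non-increasing, and $r(n)\le\sum_{n<l<T}g(l)$. Taking $n=|\{l:Tg(l)>\lambda\}|$ gives
$$\Phi(\lambda)\le\sum_{l<T}\min\{\lambda,Tg(l)\}.\tag{3}$$
Part (a) follows from $\min\{a,b\}\le a^{1-q}b^q$.

For (b), put $M=\lceil T/\lambda\rceil-1\ge T/(2\lambda)$ and
$$A=\lambda\sum_{l\le M}\min\{1,Tg(l)\}\le\lambda T^q\,\Upsilon(M+1,q).$$
If $Tg(M)\ge1$, then $A=\lambda M\ge T/2\ge\Phi(\lambda)/2$. Otherwise, the first $M$ terms of (3) sum to at most $A$. The rest sum to at most $T\cdot Tg(M)\le2\lambda M\cdot Tg(M)\le2A$. ∎

Write $\Phi=\Phi(\rho)$. An arm triggered $N$ times has *current mean* $\mu_i(N+1)$, *slope* $\gamma_i(N+1)$ and *deficit* $\mu_i(T)-\mu_i(N+1)$. Slopes and deficits never increase. Every epoch that starts within the horizon has $H\le T$.

**Lemma 8.** *(a) An arm with slope at most $A\rho/H$, where $A\ge1$, has deficit at most $A\Phi/H$.*

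*(b) $\Phi\ge\min\{\rho n,T\,r(n)\}$ for every integer $n\ge0$.*

*Proof.* (a) By concavity, the deficit is at most $r(n)+nA\rho/H$ for every $n$. Multiply by $H\le T$ and minimize over $n$.

(b) Let $n^*$ attain $\Phi$. Either $n^*\ge n$, or $r(n^*)\ge r(n)$. ∎

Let $i^*$ maximize $\mu_i(T)$, and call $\mu_{i^*}(T)-y_t\in[0,1]$ the *loss* of round $t$. The regret is at most the expected total loss. Since losses are non-negative, we may run the last epoch to its end in the analysis.

Fix an epoch. Let $\mathcal E$ be the event that, for every arm, every $h$, and every $h$ successive pulls of that arm in the epoch, the average noise has absolute value at most $c(h)$. There are at most $kH^2$ such runs. The subgaussian martingale inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le2kH^2e^{-\ell}=1/H.$$
So $\mathcal E^c$ adds at most $1$ to the expected loss of the epoch.

**Lemma 9.** *On $\mathcal E$, if $i^*$ has deficit $d$ when the warm-up ends, the rest of the epoch has loss at most $Hd+k+\sigma\sqrt{8\ell kH}$.*

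*Proof.* Put $\underline\mu=\mu_{i^*}(T)-d$. The UCB index of $i^*$ is always at least $\underline\mu$. Suppose UCB pulls arm $j$ a total of $n_j\ge2$ times. Comparing indices at its last pull shows that its first $n_j-1$ pulls have average mean at least $\underline\mu-2c(n_j-1)$. Hence, for every $j$, the sum of $\underline\mu-y_t$ over its pulls is at most $1+2\sigma\sqrt{2\ell n_j}$. Sum over $j$ and apply Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 2

We use the input matrix only to bound trigger counts from below, so additional true edges do not affect the argument. Fix an epoch and work on $\mathcal E$.

*Arms outside $\mathcal L$.* Such an arm has at least $(H-1)/2$ triggers. If its deficit is $d$, Lemma 8(b) gives $\Phi\ge(H-1)d/2$. Hence $Hd\le2\Phi+1$.

*Length of an iteration.* For $i\in\mathcal L$, the set $Q_i=\{t<H:i\in S_{I_t}\}$ has more than $(H-1)/2$ elements. So $p_i$ is at least a quarter of the average of $(\mathbf Gx^{I_t})_i$ over $t\in Q_i$. By Jensen's inequality,
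$$\sum_{i\in\mathcal L}p_i^{-2}\le\frac{32}{H-1}\sum_{i\in\mathcal L}\sum_{t\in Q_i}(\mathbf Gx^{I_t})_i^{-2}\le\frac{32}{H-1}\sum_{t<H}w_{I_t}\le32\rho^2\kappa .$$
Thus $\sum_ih_i\le k+256\kappa\sigma^2\ell H^2/B^2\le2B$. An iteration therefore lasts at most $2(B+k+2B)\le8B$ rounds.

Let $\Delta_i$ be the value of $Y_i'-Y_i$ with the noise removed. Since $c(h_i)\le\delta_i/2$, the two differ by at most $\delta_i$.

*If the test stops.* Then $\Delta_i\le3\delta_i$ for all $i\in\mathcal L$. Arm $i$ received at least $p_iB$ triggers between its two batches. By concavity, its slope is now at most $3\delta_i/(p_iB)=3\rho/H$. By Lemma 8(a), its deficit is at most $3\Phi/H$.

*If the test does not stop.* Since $p_i\ge1/(2\rho)$, some $i$ has $\Delta_i>\delta_i\ge B/(2H)$. Before its first batch, this arm had $n\ge p_iB\ge B/(2\rho)$ triggers, and $r(n)\ge\Delta_i$. Lemma 8(b) gives $\Phi\ge B/2$.

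The last iteration started thus has $B\le\max\{B_0,4\Phi\}$, and the warm-up lasts at most $16B_0+64\Phi$ rounds. By Lemma 9, the expected loss of the epoch is at most
$$16B_0+67\Phi+k+2+\sigma\sqrt{8\ell kH}.$$
Summing over $H=1,2,4,\ldots\le T$ proves the first bound. Lemma 1(a) gives the second. ∎

### B.3 Proof of Theorem 3

Consider Probe$(j,S,m,u)$, and let $\widetilde N_i$ be the trigger count of arm $i$ when it starts. Call $i$ *visible* if it is a neighbor of $j$ and $\gamma_i(\widetilde N_i+2n+1)\ge u$. Visibility depends on $m$ but not on $S$. Put $z=(\sigma^2\ell/s^2)^{1/3}$.

**Lemma 10 (Probes).** *A probe lasts $\mathcal O(m+m^{1/3}z)$ rounds. On $\mathcal E$, if all slopes are at most $2s$ when it starts, then:*

*(a) every visible arm of $S$ is returned;*

*(b) every neighbor of $j$ that is not visible has slope below $u$ afterwards;*

*(c) every returned arm is a neighbor of $j$ and had slope at least $u/4$ at the start.*

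*Proof.* The length is at most $514mh$, which gives the first claim. The noise in $Y_i'-Y_i$ is at most
$$2c(h)\le4smh=sn/64\le un/4.$$
Let $\Delta_i$ again be the noiseless difference.

(a) A visible arm receives $n$ triggers from $j$ between its batches, all within the first $2n$ rounds of the probe. Hence $\Delta_i\ge un$.

(b) Every neighbor of $j$ receives at least $2n$ triggers during the probe.

(c) A returned arm has $\Delta_i\ge un/2$. Both batches lie in the first $2n$ rounds, so its initial slope is at least $u/4$. A non-neighbor of $j$ receives at most $2mh$ triggers, so it has $\Delta_i\le4smh\le un/4$ and is not returned. ∎

In particular, an arm deleted by Clean has slope below $s$. A retained arm had slope at least $s/4$ when Clean began.

*The sampling event.* Just before the draws for arm $j$ in step 2(c), define two sets:

- $F$ contains the arms of $U$ that are visible for the coming probe;
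- $F'$ contains the neighbors of $j$ in $U$ with slope at least $s/16$.

Both are determined before the draws. If $|F|\ge\tau$, Chernoff's bound shows that fewer than $\theta/2$ draws fall in $F$ with probability at most $e^{-\theta/8}$. If $|F'|\le\tau/4$, at least $\theta/2$ draws fall in $F'$ with probability at most $e^{-\theta/12}$.

We have $\theta\ge12\ell$, and at most $H$ probes start in an epoch. So, except with probability $2He^{-\ell}\le1/H$, neither deviation ever occurs. We work on this event and on $\mathcal E$. By Lemma 10, a rejection then implies $|F|<\tau$, and an acceptance implies $|F'|>\tau/4$.

We show by induction that all slopes are at most $2s$ when level $s$ starts. This is clear for $s=1/2$. Fix a level and put $\lambda=\min\{\rho,Hs\}\in[1,k]$.

*The passes.* We claim that, at the start of pass $\tau$, each arm has at most $2\tau$ neighbors in $U$ with slope at least $s/4$. This is trivial for the first pass.

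If $j$ is rejected, then $|F|<\tau$, and Lemma 10(b) leaves it fewer than $\tau$ such neighbors. If $j$ is accepted, the second probe leaves it no neighbor in $U$ with slope at least $s/16$. This proves the claim for the next pass. After the pass $\tau=1$, every arm of $U$ has slope below $s/4$, since it is its own neighbor.

By the claim and the property of Clean, each arm has at most $2\tau$ neighbors in $U_0$. Therefore
$$\frac{|U_0|}\rho\le\sum_{i\in U_0}(\mathbf Gx^0)_i\le2\tau .$$
If step 2(a) ends the warm-up, it follows that $Hs<\rho$, so all slopes are at most $2\rho/H$. Otherwise $|U_0|\le2\tau\lambda$, and so $m=\mathcal O(\ell\lambda)$.

Each acceptance removes all of $F'$ from the set of arms in $U$ with slope at least $s/16$. A pass thus has at most $4|U_0|/\tau\le8\lambda$ acceptances, and $|D|=\mathcal O(\ell\lambda)$. Using $\lambda k^{1/3}\le k\lambda^{1/3}$, the length of a pass is at most a constant times
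$$k(1+z)+k\big(\ell\lambda+(\ell\lambda)^{1/3}z\big)+\lambda(k+k^{1/3}z)=\mathcal O\big(\ell k(\lambda+\lambda^{1/3}z)\big).$$

*Step 3.* Every arm of $W$ has a neighbor in $D$. If $W\neq\emptyset$ after iteration $b$, some arm therefore has $\gamma_i(2b+1)\ge s/4$. Then $r(b)\ge bs/4$, and Lemma 8(b) gives $\Phi\ge\lambda b/4$.

So the last iteration started has $b\le\max\{1,8\Phi/\lambda\}$, and the pulls of $D$ total $\mathcal O(\ell(\lambda+\Phi))$. At most $\mathcal O(\ell)$ iterations fit in the epoch, and each call of Clean costs $\mathcal O(k(1+z))$ rounds.

When step 3 ends, every arm is either still in $U$ or has been deleted by a call of Clean. All slopes are then below $s$, which completes the induction.

*Summing up.* A level lasts $\mathcal O(\ell\Phi+\ell^2k\rho+\ell^2k\lambda^{1/3}z)$ rounds. Since $\lambda^{1/3}z\le(\sigma^2\ell H/s)^{1/3}$ and $s\ge1/H$, the warm-up lasts
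$$\mathcal O\big(\ell^2\Phi+\ell^3k\rho+\ell^{7/3}k(\sigma H)^{2/3}\big)$$
rounds. If it ends before the epoch does, either in step 2(a) or by exhausting the levels, all slopes are at most $2\rho/H$. Lemmas 8(a) and 9 then bound the remaining loss by $2\Phi+k+\sigma\sqrt{8\ell kH}$. The two failure events add at most $2$ in expectation. Sum over the epochs, and absorb $\sigma\sqrt{kT}$ as in Section 3.1. ∎

### B.4 Proofs of Theorems 4 and 5

**Construction.** Fix an arm $a$ with $S_a\ne\emptyset$, and integers $1\le m\le T/8$ and $0\le n\le m/4$. Instance $\nu^0$ has
$$\mu_a\equiv\tfrac12,\qquad\mu_j(l)=\frac{\min\{l-1,n\}}m\quad(j\in S_a),\qquad\mu_j\equiv0\quad\text{otherwise}.$$
For $i\in S_a$, instance $\nu^i$ differs only in having $\mu_i(l)=\min\{l-1,m\}/m$. All these instances are rising and have $r(m)=0$, so $\Phi\le\rho m$.

Write $N_i,\widetilde N_i$ for the counts at round $T$. Let $\xi_j=\mathbb E_0N_j$ for $j\ne a$, let $\xi_a=0$, and let $B=\sum_j\xi_j$. Then $\mathbb E_0\widetilde N_i=(\mathbf G\xi)_i$ for $i\in S_a$. The regret on $\nu^0$ is at least $B/4$, and it equals $B/2$ if $n=0$.

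On $\nu^i$, always pulling $i$ earns at least $7T/8$, while a sequence with $N_i\le T/4$ earns at most $5T/8$. No sequence earns more than $J^*$, so
$$\mathbb P_i(N_i\le T/4)\ge\tfrac12\quad\Longrightarrow\quad R_T(\nu^i)\ge T/8.\tag{4}$$

**Lemma 11.** *If $n\ge1$, then $R_T(\nu^0)\ge\rho n/16$ or $R_T(\nu^i)\ge T/8$ for some $i\in S_a$.*

*Proof.* Let $i$ attain $\beta=\min_{i\in S_a}(\mathbf G\xi)_i\le B$. The vector $\xi+\beta e_a$ has mass at most $2B$, and every coordinate of $\mathbf G(\xi+\beta e_a)$ is at least $\beta$. By the definition of $\rho$, we get $\beta\le2B/\rho$.

If $B\ge\rho n/4$, the first alternative holds. Otherwise $\beta\le n/2$, and Markov's inequality gives $\mathbb P_0(\widetilde N_i\le n)\ge1/2$. The two instances generate identical observations on this event, so it has the same probability under $\nu^i$. On it, $N_i\le n\le T/4$, and (4) applies. ∎

**Lemma 12.** *Let $n=0$, $\sigma>0$ and $B\le T/32$. If $i\in S_a$ satisfies $\xi_i(\mathbf G\xi)_i^2\le\sigma^2m^2/2048$, then $R_T(\nu^i)\ge T/8$.*

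*Proof.* By Markov's inequality, the event $E=\{N_i\le8\xi_i,\ \widetilde N_i\le8(\mathbf G\xi)_i\}$ has $\mathbb P_0(E)\ge3/4$.

Let $\mathbb P'$ be the law of the interaction with an auxiliary environment. It follows $\nu^i$ while both counts, including the current round, respect these limits, and it follows $\nu^0$ afterwards. Then $\mathbb P'(E)=\mathbb P_i(E)$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0,\mathbb P')\le8\xi_i\cdot\frac{(8(\mathbf G\xi)_i/m)^2}{2\sigma^2}\le\frac18 .$$
Pinsker's inequality gives $\mathbb P_i(E)\ge1/2$. On $E$ we have $N_i\le8B\le T/4$, so (4) applies. ∎

**Proof of Theorem 4.** (i) Take $n=\lfloor\phi/(4\rho)\rfloor\ge\phi/(8\rho)$ and $m=4n$ in Lemma 11.

For the other parts, take $m=4\lfloor\varepsilon T/(4\rho)\rfloor$, so that $\varepsilon T/2\le\rho m\le\varepsilon T$. Consistency excludes $R_T(\nu^i)\ge T/8$.

(ii) Take $n=\min\{m/4,\lfloor\overline\Upsilon m^q\rfloor\}\ge1$. Instance $\nu^0$ has $\Upsilon(T,q)=nm^{-q}\le\overline\Upsilon$. By Lemma 11, its regret is at least $\min\{\rho m/64,\ \rho\overline\Upsilon m^q/32\}$. Substituting $m\ge\varepsilon T/(2\rho)$ gives the claim.

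(iii) We may assume $\sigma>0$. Take $n=0$ and $a$ with $w_a=\kappa\rho^2$. Some $i\in S_a$ has $\xi_i(\mathbf G\xi)_i^2\le B^3/w_a$. This is trivial if $B=0$. If $B>0$ and it failed for every $i$, then $x=\xi/B$ would satisfy
$$1\ge\sum_{i\in S_a}x_i>\frac1{w_a}\sum_{i\in S_a}(\mathbf Gx)_i^{-2}\ge1.$$
Lemma 12 now forces $B>T/32$ or $B^3>\kappa\sigma^2(\varepsilon T)^2/8192$. The claim follows from $R_T(\nu^0)=B/2$. ∎

**Proof of Theorem 5.** We may assume $\sigma>0$. Take $a=1$, $n=0$ and $m=4\lfloor\varepsilon T/4\rfloor\ge\varepsilon T/2$. Since $\nu^0$ is stationary and the policy is not given the graph, $\xi$ does not depend on the graph.

Let $i$ and $j$ be the arms other than $a$ with the smallest and second smallest values of $\xi$. In the star centered at $j$, we have $\rho=1$, $i\in S_a$, and
$$\xi_i(\mathbf G\xi)_i^2=\xi_i(\xi_i+\xi_j)^2\le\frac{4B^3}{(k-1)^3}.$$
Lemma 12 and consistency on this star force $B>T/32$ or $B>(k-1)(\sigma\varepsilon T)^{2/3}/32$. Again $R_T(\nu^0)=B/2$. ∎

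## Appendix C. Proofs on Rotting Bandits

### C.1 Proof of Theorem 6

Let $m_t=\max_i\mu_i(\widetilde N_{i,t-1}+1)$ be the best mean available at round $t$. It is non-increasing, and $m_1-m_T\le v$. For a clique $C$, put $f_C(n)=\max_{i\in C}\mu_i(n)$. Let $f_t$ be the best mean available at round $t$ within the clique of $I_t$.

*Bounding the optimum.* Every sequence of arms earns at most
$$Tm_T+\sum_C\sum_{n\le T}(f_C(n)-m_T)_+.$$
If $f_C(n)>m_T$, the algorithm has pulled $C$ at least $n$ times. Therefore
$$J^*-\sum_ty_t\le\sum_te_t,\qquad e_t=\max\{m_T,f_t\}-y_t\le\min\{\omega,\,m_t-y_t\}.$$

*Concentration.* Call round $t$ *bad* if some $h$ successive earlier pulls of one arm have average noise larger than $\sigma\sqrt{2\log(2t^\alpha)/h}$ in absolute value. This has probability at most $kt^{2-\alpha}$.

Let $t_0$ be the larger of $k$ and the last bad round. Then $\mathbb Et_0\le k+k\sum_{t>k}t^{-2}\le k+1$. So the rounds up to $t_0$ contribute at most $(k+1)\omega$ in expectation.

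For $t>t_0$, monotonicity makes every index at least the available mean of its arm. Hence, for each $h\le N_{I_t,t-1}$,
$$\text{the last $h$ pulls of $I_t$ before round $t$ have average mean at least }m_t-2\sigma\sqrt{2\ell/h}.\tag{5}$$
Suppose an interval $Q\subseteq(t_0,T]$ contains $h\ge1$ pulls of arm $i$. Let $t$ be the last one, and let $t^-$ be the pull of $i$ preceding it. Applying (5) with window $1$, and with window $h-1$ if $h\ge2$, gives
$$\sum_{u\in Q:\,I_u=i}(m_t-y_u)\le4\sigma\sqrt{\ell h}+(y_{t^-}-y_t).\tag{6}$$
Over disjoint intervals, the last term sums to at most $\omega$ per arm.

*Isolated arms.* Here $e_u=(m_T-y_u)_+$, which is positive only on a final segment of the arm's pulls. Apply (6) once per arm to the part of that segment after $t_0$, using $m_T\le m_t$. The total is at most $4\sigma\sqrt{\ell kT}+\bar k_1\omega$.

*Other arms.* Suppose $k'>0$. Split $(t_0,T]$ into at most $K$ intervals on each of which $m_t$ varies by at most $v/K$. By (6) and Cauchy–Schwarz, these arms contribute at most
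$$Tv/K+4\sigma\sqrt{\ell k'KT}+k'\omega.$$
Take $K=\max\{1,\lceil(v^2T/(\sigma^2\ell k'))^{1/3}\rceil\}$, or let $K\to\infty$ if $\sigma=0$. ∎

### C.2 Proof of Theorem 7

If $k'=0$, use (2). Otherwise, group the cliques of size at least $2$ by dyadic size. For some $d\ge2$, there are $M$ cliques of size in $[d,2d)$ with
$$k'':=Md\ge\frac{k'}{2\log_2k}.$$
Select $d$ arms in each of them, and give every other arm mean $0$.

Put $\Delta_0=(\sigma^2k''\,\overline V/T)^{1/3}$. By (2), it suffices to prove $R_T=\Omega(T\Delta_0)$ when $T\Delta_0\ge4(k+\sigma\sqrt{kT})$. This condition implies $1\le\sigma^2/\Delta_0^2\le T/(16k'')$. Set
$$\Delta=\Delta_0/4,\qquad b=\lceil\sigma^2/\Delta_0^2\rceil,\qquad K=\lceil T/(k''b)\rceil .$$
Then $k''b\le T/8$, $K\Delta\le\overline V/2$ and $\Delta^2b\le\sigma^2/8$.

**Construction.** Split the first $Kbd$ triggers of each selected clique into $K$ blocks of length $bd$. In each block, choose a *special* arm uniformly and independently among the $d$ selected arms. In block $j$, the special arm has mean $(K-j+1)\Delta$, and the other selected arms have mean $(K-j)\Delta$. After block $K$, all means are $0$.

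The means are non-increasing. They change at $K$ common trigger counts, by at most $2\Delta$ each time, so $V\le\overline V$.

**Regret.** The blocks contain $Kk''b\ge T$ trigger positions in total. Value each position at the mean of its special arm, which is at least $\Delta$. Playing the blocks in order collects the $T$ largest values.

Assign each pull made inside a block to its own position, and each other pull to a distinct unused position. Every pull that is not of a special arm earns at least $\Delta$ less than its assigned value. So the regret is at least $\Delta$ times the expected number of such pulls.

Fix a block. Condition on the special arms of all other blocks, and on the history up to the choice of the first pull in this block. Its special arm is still uniform. Let $n_i$ count the pulls of arm $i$ in the block. Let $\mathbb E_i$ refer to $i$ being special, and $\mathbb E_0$ to the same block with no special arm.

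The divergence between these two laws is $\Delta^2\mathbb E_0n_i/(2\sigma^2)$, and $\sum_in_i\le bd$. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_i\mathbb E_in_i\le\frac1d\sum_i\Big(\mathbb E_0n_i+bd\,\frac\Delta{2\sigma}\sqrt{\mathbb E_0n_i}\Big)\le b+bd\,\frac{\Delta\sqrt b}{2\sigma}\le\frac34bd .$$
The blocks that are entered have total length at most $T+Mbd\le9T/8$. Thus the expected number of special pulls is at most $27T/32$. Averaged over the construction, the regret is at least $5\Delta T/32$, so some instance attains this value. ∎
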